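# Successive Conic Optimization Solves Near-Field Minimum-Thrust Rendezvous Globally, up to an Exponentially Small Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rendezvous trajectories in nonlinear gravity are often planned by successive second-order cone programming. The general theory of these methods concerns local solutions, so a failed run does not show that a maneuver is impossible. This paper proves a global guarantee for a variant whose subproblems are solved exactly in continuous time. The end states are fixed and the thrust acceleration is bounded in norm. The position constraints are convex and must leave room for station keeping at half thrust, as an approach cone does. A parameter $\varepsilon$, the product of gravity curvature, thrust acceleration, and the fourth power of the flight time, must satisfy $C\varepsilon\le1/2$ for an explicit but conservative constant $C$. After $k$ programs, the method then gives an exact trajectory of the nonlinear system whose peak thrust is within a factor $1+2^{-k}+e^{-1/(C\varepsilon)}$ of the global minimum. No feasible initial guess, second-order condition, or assumption on the active arcs is needed. With a thrust allowance of the same order, the method also decides feasibility, finds the minimum docking time, and minimizes fuel to within a factor $1+C\varepsilon$. Examples with polynomial force fields show that both residual errors are unavoidable for this method.

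## I. Introduction

ONBOARD planning of rendezvous and proximity operations calls for an algorithm whose outcome is predictable before it runs. If a maneuver is possible, the planner should find it in a known number of steps. If the planner reports failure, the maneuver should really be impossible. Convex formulations have this property, which explains much of the influence of lossless convexification in powered descent [1].

Lu and Liu [2] brought conic optimization to rendezvous in inverse-square gravity by solving a sequence of second-order cone programs (SOCPs), each with the gravity coefficient taken from the preceding solution. They observed rapid convergence but left its proof open. They identified the constraints and the nonquadratic cost as the obstacles to the analysis of Banks and Dinesh [3]. Their examples also show that the approach cone is typically active over whole intervals.

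A large convergence theory has since been developed, mostly for methods that linearize the dynamics; see the survey [4]. It includes trust-region and penalty methods [5,6], an augmented Lagrangian method that reaches feasible local solutions [7], a continuous-time analysis based on the maximum principle [8], and a recent estimate of the convergence radius [9]. For nonlinear dynamics, these results concern stationary points or local optima. They do not exclude that a better trajectory exists elsewhere.

Global results have come from two other directions. Polyak [10] showed that a regular nonlinear image of a small Hilbert ball is convex, and Reißig [11] studied the convexity of reachable sets. Fatkhullin et al. [12] obtain global convergence without constraint qualifications when a convexifying change of variables exists. No such change of variables appears to be known for pointwise thrust bounds combined with an active corridor.

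This paper proves that successive conic optimization is global, up to an exponentially small error, for the minimum-peak-thrust problem in the near field. The nonlinearity $\varepsilon$ must be small, and the convex position constraints must admit a station-keeping curve. A single linearization has relative error $O(\varepsilon)$. Each further program gains another factor of $\varepsilon$, up to logarithms, against the *global* optimum, and the limiting error is at most $e^{-1/(C\varepsilon)}$. For docking inside a cone, $C$ is independent of the initial state. The estimates therefore hold up to the edge of feasibility, where minimum-time trajectories lie and where bounds based on a feasibility margin degenerate.

As in [10], the curvature of a ball, here the thrust bound, is used to offset the curvature of the dynamics. The difficulty is that this benefit is weighted by a multiplier related to Lawden's primer vector [13]. Under state constraints, that weight can vanish on intervals and vary over many orders of magnitude. The main new step is a uniform estimate of the set of times at which the weight is small. It follows from a monotone Wronskian and leads to a weighted Hardy inequality with only a logarithmic loss.

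The iteration studied here differs from that of [2]: gravity is linearized, and some thrust is reserved for the remainder. Also, the bound is placed on acceleration rather than force. Plume constraints, speed limits, and partially specified waypoints are not covered.

## II. Problem Formulation

Let $\xi\in\mathbb R^n$ be the position of the chaser relative to the target in nonrotating axes. Time is normalized by the flight time $t_f$, so that accelerations are multiplied by $t_f^2$. The dynamics and constraints on $[0,1]$ are

$$\ddot\xi=f(t,\xi)+u \tag{1}$$

$$(\xi,\dot\xi)(0)=x_0,\qquad(\xi,\dot\xi)(1)=x_f,\qquad \xi(t)\in K(t)\ \text{ for all }t \tag{2}$$

where $u$ is the thrust acceleration and $f$ is the differential gravity. Each $K(t)$ is closed and convex, with arbitrary dependence on $t$. Vector norms $|\cdot|$ are Euclidean, and integrals without limits are over $[0,1]$.

*Assumption 1:* All the sets $K(t)$ lie in a compact convex set $\Omega$. The functions $f$ and $\partial f/\partial\xi$ are continuous near $[0,1]\times\Omega$. On that set, $\|\partial f/\partial\xi\|\le\Gamma$ with $\Gamma\ge1$, and $\partial f/\partial\xi$ is Lipschitz in $\xi$ with constant $\kappa>0$.

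Let $X$ be the closed convex set of curves in the Sobolev space $H^2$ that satisfy Eq. (2). A curve determines its control by $u[\xi]=\ddot\xi-f(t,\xi)$. Its peak thrust and the global minimum of that peak are

$$P(\xi)=\operatorname*{ess\,sup}_t|u[\xi](t)|,\qquad a^*=\inf_{X}P \tag{3}$$

When finite, $a^*$ is attained, by weak compactness. The maneuver is thus feasible under an engine limit $\bar a$ exactly when $a^*\le\bar a$. Among trajectories with $P\le\bar a$, the performance index is

$$J(\xi)=\int\ell(|u[\xi]|)\,dt,\qquad \ell(s)=(1-\gamma)s+\gamma s^2/\bar a,\qquad 0\le\gamma\le1 \tag{4}$$

The choice $\gamma=0$ gives minimum fuel (total velocity increment), and $\gamma=1$ gives minimum energy.

The next assumption refers to a thrust level $a>0$.

*Assumption 2:* There are a curve $c\in W^{2,\infty}$ and numbers $\beta\in(0,1]$ and $b\ge0$ such that $K(t)$ contains the closed ball of radius $\beta a$ about $c(t)$ for every $t$, and

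$$|u[c]|\le a/2\ \text{ a.e.},\qquad |x_0-(c,\dot c)(0)|\le ba \tag{5}$$

The curve $c$ represents station keeping inside the permitted region. It need not meet either end condition, so Assumption 2 gives the maneuver itself no feasibility margin. Section VI verifies it for docking in a cone.

The following quantities are used throughout:

$$D=e^{\Gamma}(b+3),\qquad C_1=80D\,(20D/\beta+10\Gamma+21),\qquad C=272\,e^{2\Gamma}C_1 \tag{6}$$

$$\varepsilon=\kappa a,\qquad h=e^{-1/(C\varepsilon)} \tag{7}$$

*Assumption 3:* $C\varepsilon\le1/2$.

Because $C\ge16D^2$, Assumption 3 implies $D^2\varepsilon\le1/32$.

*Lemma 1:* Let $\xi,\eta\in H^2$ take values in $\Omega$, and put $\delta=\eta-\xi$ and $d=|u[\eta]-u[\xi]|$. Under Assumption 1,

$$|(\delta,\dot\delta)(t)|\le e^\Gamma\Big(|(\delta,\dot\delta)(0)|+\int_0^td\,ds\Big) \tag{8}$$

and the corresponding estimate holds backward from $t=1$. Under Assumption 2 as well, every $\xi\in X$ with $\int|u[\xi]|\,dt\le2a$ satisfies $|(\xi-c,\dot\xi-\dot c)|\le Da$.

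*Proof:* We have $|\ddot\delta|\le\Gamma|\delta|+d$, so Gronwall's inequality gives Eq. (8). The last statement follows by comparing $\xi$ with $c$. ∎

## III. Method of Successive Inner Approximation

Given a continuous curve $\xi_k$ in $\Omega$, let $F_k(t)=(\partial f/\partial\xi)(t,\xi_k(t))$ and define

$$U_k[\xi]=\ddot\xi-f(t,\xi_k)-F_k(\xi-\xi_k),\qquad S_k[\xi]=|U_k[\xi]|+\frac\kappa2|\xi-\xi_k|^2 \tag{9}$$

At each time, $S_k$ is convex in $\xi$. It is the thrust required by the linearized model plus a reserve for the remainder. Taylor's formula gives $|U_k[\xi]-u[\xi]|\le\kappa|\xi-\xi_k|^2/2$ for curves in $\Omega$. Hence

$$|u[\xi]|\le S_k[\xi]\le|u[\xi]|+\kappa|\xi-\xi_k|^2 \tag{10}$$

The procedure is as follows.

1) Take any continuous curve $\xi_0$ in $\Omega$ with $|\xi_0-c|\le Da$. It need not satisfy Eq. (2). One may take $c$ or, in Sec. VI, the target itself.

2) *Stage 1.* For $k=0,1,\ldots$, let $\xi_{k+1}$ be any solution of

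$$a_{k+1}=\min_{\xi\in X}\ \operatorname*{ess\,sup}_tS_k[\xi] \tag{11}$$

3) *Stage 2.* If $J$ is to be minimized, leave stage 1 once $a_k\le\bar a$. From then on, let $\xi_{k+1}$ be any solution of

$$\min_{\xi\in X}\int\ell(S_k[\xi])\,dt\quad\text{subject to}\quad S_k[\xi]\le\bar a\ \text{ a.e.} \tag{12}$$

Three properties are immediate.

a) By Eq. (10), problem (11) has a finite value exactly when $a^*<\infty$. Problem (12) is feasible because it admits $\xi_k$. Minimizers then exist by convexity and weak compactness in $H^2$.

b) Every iterate after the starting curve, flown with the control $u[\xi_k]$, satisfies Eqs. (1) and (2) exactly. In stage 1, $a^*\le P(\xi_{k+1})\le a_{k+1}\le P(\xi_k)$ for $k\ge1$. In stage 2, $P\le\bar a$ is preserved and $J$ does not increase.

c) If the sets $K(t)$ are described by second-order cones, both problems become SOCPs upon discretization. The analysis concerns their exact continuous-time solutions.

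Iterating convex inner approximations is a classical idea, due to Marks and Wright [14]. The contribution here is the comparison with the global optimum.

## IV. Multipliers and a Weighted Inequality

Assumptions 1–3 hold throughout this section. Fix $\xi_k\in X$ with $P(\xi_k)\le2a$, and omit the subscript on $F_k$, $U_k$, and $S_k$. To avoid singular multipliers, the thrust bound is replaced by a penalty, which is used only in the proofs.

Choose $\lambda\in[a,2a]$ and $N\ge1$. For stage 1, put $\tilde\ell=0$ and $\omega=0$. For stage 2, let $\tilde\ell$ equal $\ell$ on $[0,\bar a]$, continue it by its tangent line, and put $\omega=2$. In both cases $0\le\tilde\ell'\le\omega$. Let $\hat\xi$ minimize over $X$ the coercive convex functional

$$\int\Lambda(S[\xi])\,dt,\qquad\Lambda(s)=\tilde\ell(s)+\frac N2(s-\lambda)_+^2 \tag{13}$$

Write $\hat S=S[\hat\xi]$. Jensen's inequality and comparison with $\xi_k$ give $\Lambda(\int\hat S\,dt)\le\Lambda(2a)$, so $\int\hat S\,dt\le2a$. Thus the last statement of Lemma 1 applies to both $\hat\xi$ and $\xi_k$. Define

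$$w_0=\tilde\ell'(\hat S),\qquad w=N(\hat S-\lambda)_+ \tag{14}$$

The function $w$ is the multiplier of the thrust bound.

The functional (13) is finite and continuous on $H^2$, so the sum and chain rules for subdifferentials apply [15]. They provide a measurable vector $e(t)$, with $|e|\le1$ and $e\cdot U[\hat\xi]=|U[\hat\xi]|$, such that

$$\int(w_0+w)\,G[\xi-\hat\xi]\,dt\ge0\quad\text{for all }\xi\in X \tag{15}$$

where $G[z]=e\cdot(\ddot z-Fz)+\kappa(\hat\xi-\xi_k)\cdot z$. Convexity of $S$ also gives, for every $\xi\in H^2$,

$$G[\xi-\hat\xi]\le S[\xi]-\hat S\quad\text{a.e.} \tag{16}$$

The next lemma is the central estimate. It limits the time during which $w$ can be small before a substantial part of its mass is encountered.

*Lemma 2:* There is $t_0\in[0,1]$ such that, for every $y>0$,

$$\Big(\int_t^{t_0}w\,ds\Big)\operatorname{meas}\{s\in(0,t):w(s)\le y\}\le C_1(y+\omega),\qquad 0<t<t_0 \tag{17}$$

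$$\Big(\int_{t_0}^{t}w\,ds\Big)\operatorname{meas}\{s\in(t,1):w(s)\le y\}\le C_1(y+\omega),\qquad t_0<t<1 \tag{18}$$

Appendix A contains the proof. The constant does not depend on $N$ or on the number and nature of the contacts with the boundary of $K(t)$.

*Lemma 3:* Let $\eta\in X$ have finite peak thrust, and put $\delta=\eta-\xi_k$ and $d=|u[\eta]-u[\xi_k]|$. For every $L\ge1$,

$$\int(w+\omega)|\delta|^2dt\le\frac C{16}\int\big(Lw+\omega+Le^{-L}\|w\|_1\big)d^2\,dt \tag{19}$$

Appendix B contains the proof. Inequality (19) allows a subproblem to be compared with any feasible trajectory.

*Lemma 4:* In the notation of Lemma 3, suppose that $P(\eta)\le a$ and $P(\xi_k)\le\sigma$, where $\sigma\in[a,2a]$. For $1\le L\le1/(C\varepsilon)$, set

$$q=C\varepsilon L/4,\qquad\theta=1-q,\qquad u_\theta=q\,u[\xi_k]+\theta\,u[\eta],\qquad\rho=(q\sigma^2+\theta a^2)^{1/2}$$

Then

$$\int\Lambda(\hat S)\,dt\le\int\tilde\ell(|u_\theta|)\,dt+\Big(\rho+\frac9{16}\theta ae^{-L}-\lambda\Big)\|w\|_1+\frac{\theta\omega C\varepsilon}{16a}\int d^2dt \tag{20}$$

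*Proof:* Equations (15) and (16) give $\int(w_0+w)(S[\xi]-\hat S)\,dt\ge0$ for $\xi\in X$. We also have $w_0(S[\xi]-\hat S)\le\tilde\ell(S[\xi])-\tilde\ell(\hat S)$ and $w(\hat S-\lambda)=N(\hat S-\lambda)_+^2$. Therefore

$$\int\Lambda(\hat S)\,dt\le\int\tilde\ell(S[\xi])\,dt+\int w\,(S[\xi]-\lambda)\,dt \tag{21}$$

Take $\xi=\xi_k+\theta\delta$. Since $U$ is affine,

$$S[\xi]\le|u_\theta|+\tfrac12(\theta+\theta^2)\kappa|\delta|^2\le|u_\theta|+\theta\kappa|\delta|^2 \tag{22}$$

Next, $|u_\theta|^2=q|u[\xi_k]|^2+\theta|u[\eta]|^2-q\theta d^2\le\rho^2-q\theta d^2$. Because $\rho\le2a$,

$$|u_\theta|\le\rho-\frac{q\theta}{4a}d^2 \tag{23}$$

The right side of Eq. (21) is consequently at most

$$\int\tilde\ell(|u_\theta|)\,dt+(\rho-\lambda)\|w\|_1-\frac{q\theta}{4a}\int wd^2dt+\theta\kappa\int(w+\omega)|\delta|^2dt$$

Apply Lemma 3 to the last term. Since $\kappa CL/16=q/(4a)$, the terms containing $\int wd^2dt$ cancel. In the term containing $e^{-L}\|w\|_1$, use $d\le3a$ and $q\le1/4$. This gives Eq. (20). ∎

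## V. Convergence Toward the Global Optimum

The main result is the following.

*Proposition 1:* Let Assumptions 1–3 hold at a level $a\ge a^*$. Then stage 1 satisfies, for all $k\ge1$ and $1\le L\le1/(C\varepsilon)$,

$$a^*\le P(\xi_k)\le a_k\le a\big[1+(C\varepsilon L/2)^k+e^{-L}\big] \tag{24}$$

In particular,

$$a_k\le a\,(1+2^{-k}+h) \tag{25}$$

*Proof:* Choose $\eta\in X$ with $P(\eta)\le a$, and let $E_k=(a_k/a-1)_+$. Lemma 1 gives $|\eta-\xi_0|\le2Da$. By Eq. (10), $E_1\le4D^2\varepsilon\le q\le1/4$. Since $a_k$ does not increase, $E_k\le1/4$ for all $k\ge1$.

Apply Lemma 4 with $\sigma=a(1+E_k)$, for which

$$\rho=a\big[1+q(2E_k+E_k^2)\big]^{1/2}\le a(1+3qE_k/2)$$

Take $\lambda=\rho+9ae^{-L}/16$, which lies in $[a,2a]$. As $\tilde\ell=0$ and $\omega=0$, the right side of Eq. (20) is nonpositive. Thus $\hat S\le\lambda$ a.e., and so $a_{k+1}\le\lambda$. This proves

$$E_{k+1}\le\frac{3q}2E_k+\frac9{16}e^{-L}$$

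Since $3q/2\le3/8$, induction gives $E_k\le(3q/2)^k+e^{-L}$, which implies Eq. (24). The choice $L=1/(C\varepsilon)$ gives Eq. (25). ∎

Problem (11) involves neither $a$ nor $L$. If the assumptions hold at $a=a^*$, Eq. (24) is therefore a relative error bound against the global minimum. For fixed $k$ and small $\varepsilon$, taking $L=k\ln(1/\varepsilon)$ shows that this error is $O([\varepsilon\ln(1/\varepsilon)]^k)$.

Proposition 1 also gives a feasibility test with a prescribed number of programs. Let Assumptions 1–3 hold at level $a$, and perform $k$ steps. If Eq. (25) holds, an exact trajectory within that thrust bound has been found. If it fails, then *no* trajectory of the nonlinear problem has $P\le a$.

For the index (4), write $J_a=\inf\{J(\eta):\eta\in X,\ P(\eta)\le a\}$.

*Proposition 2:* Let Assumptions 1–3 hold at a level $a\ge a^*$, and let $(1+2h)a\le\bar a\le2a$. Stage 1 ends after at most $\lceil\log_2[2a/(\bar a-a)]\rceil$ programs. After $j$ programs of stage 2, the trajectory satisfies $P\le\bar a$, and its cost $J^{(j)}$ obeys

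$$J^{(j)}\le J_a+4^{-j}\bar a\qquad\text{if }\gamma\ge C\varepsilon \tag{26}$$

$$J^{(j)}\le(1+C\varepsilon)J_a+2^{-j}\bar a\qquad\text{if }\gamma=0 \tag{27}$$

*Proof:* The count for stage 1 follows from Eq. (25), because $\bar a/a-1-h\ge(\bar a-a)/(2a)$.

For stage 2, let $\eta\in X$ have $P(\eta)\le a$. Use Lemma 4 with $\lambda=\sigma=\bar a$ and $L=1/(C\varepsilon)$, so that $q=1/4$ and $\theta=3/4$. Then

$$\bar a-\rho\ge\frac{\bar a^2-\rho^2}{2\bar a}\ge\frac\theta2(\bar a-a)\ge\theta ah$$

The coefficient of $\|w\|_1$ in Eq. (20) is therefore negative. Moreover,

$$\ell(|u_\theta|)\le q\,\ell(|u[\xi_k]|)+\theta\,\ell(|u[\eta]|)-\gamma q\theta d^2/\bar a$$

Using $\omega=2$ and $\bar a\le2a$, we obtain

$$\int\Lambda(\hat S)\,dt\le\frac14J(\xi_k)+\frac34J(\eta)+\frac{3(C\varepsilon-\gamma)}{32a}\int d^2dt \tag{28}$$

The right side is independent of $N$. As $N\to\infty$, the minimizers remain bounded in $H^2$ and $\int(\hat S-\bar a)_+^2dt\to0$. By weak lower semicontinuity, any weak limit point is feasible for problem (12), with objective at most the right side of Eq. (28). By Eq. (10), the same bound holds for $J(\xi_{k+1})$.

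If $\gamma\ge C\varepsilon$, drop the last term, take the infimum over $\eta$, and iterate from $J^{(0)}\le\bar a$. This gives Eq. (26).

If $\gamma=0$, use $\int d^2dt\le3a\,[J(\xi_k)+J(\eta)]$ to get

$$J^{(j+1)}\le\Big(\frac14+\frac{9C\varepsilon}{32}\Big)J^{(j)}+\Big(\frac34+\frac{9C\varepsilon}{32}\Big)J_a$$

Because $C\varepsilon\le1/2$, the first coefficient is below $1/2$ and the fixed point of this recursion is at most $(1+C\varepsilon)J_a$. This gives Eq. (27). ∎

With $\bar a=(1+2h)a$, Proposition 2 compares the method with the best possible trajectory for an engine that is weaker by an exponentially small fraction.

## VI. Approach Corridor and Minimum Time

Let the target coast on any Keplerian orbit $r_T$, with unit gravitational parameter and $|r_T|\ge r_p$ during the flight. Then

$$f(t,\xi)=t_f^2\left[\frac{r_T}{|r_T|^3}-\frac{r_T+\xi}{|r_T+\xi|^3}\right] \tag{29}$$

Take $\Omega=\{|\xi|\le R\}$ with $R<r_p$. The first two derivatives of inverse-square gravity have norms $2/r^3$ and $6/r^4$. Assumption 1 therefore holds with

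$$\Gamma=\max\Big\{1,\frac{2t_f^2}{(r_p-R)^3}\Big\},\qquad\kappa=\frac{6t_f^2}{(r_p-R)^4} \tag{30}$$

A physical acceleration $A$ corresponds to $a=At_f^2$, and hence to $\varepsilon=6At_f^4/(r_p-R)^4$.

Let the docking axis be a unit vector $\mathbf n\in W^{2,\infty}$ with $|\ddot{\mathbf n}|\le\nu$, and let $0<\alpha\le\pi/2$. Suppose that the closed convex sets $K(t)$ satisfy

$$\{\xi\in\Omega:|\xi|\cos\alpha\le\mathbf n(t)\cdot\xi\}\subset K(t)\subset\Omega \tag{31}$$

This includes the cone of [2], imposed throughout the flight or on any prescribed set of times.

*Proposition 3:* Consider docking, $x_f=0$, under Eqs. (29)–(31). Define $C$ by Eq. (6) with $\beta=\sin\alpha/[2(\Gamma+\nu)]$ and $b=e^\Gamma+1$, and put $a_{\max}=\min\{R,1/(2C\kappa)\}$. These constants do not depend on $x_0$.

1) If $a>0$ and $a^*\le a\le a_{\max}$, then Assumptions 1–3 hold, and $\xi_0=0$ is a valid starting curve. In particular, if $0<a^*\le a_{\max}$,

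$$a^*\le a_k\le a^*\big(1+2^{-k}+e^{-1/(C\kappa a^*)}\big) \tag{32}$$

2) If $a^*>0$, every local minimizer $\xi$ of $P$ on $X$ in the $W^{2,\infty}$ norm with $P(\xi)\le a_{\max}$ satisfies $P(\xi)\le a^*(1+e^{-1/(C\kappa a^*)})$.

3) Let the constraints be prescribed in physical time on $[0,t_{\max}]$. Suppose that docking at $t_{\max}$ is possible under the acceleration limit $A$, and that $At_{\max}^2\le a_{\max}$. Evaluate all constants, including $h$, at $t_f=t_{\max}$ and $a=At_{\max}^2$. Let $t^*$ be the infimum of feasible docking times. Then $(j+1)k$ programs give a docking trajectory of duration at most $t^*+2^{-j}t_{\max}$ and peak acceleration at most $A(1+2^{-k}+h)$.

*Proof:* For part 1, take $c=\varrho\,\mathbf n$ with $\varrho=a/[2(\Gamma+\nu)]$. The ball of radius $\varrho\sin\alpha=\beta a$ about $c$ lies in the cone. It also lies in $\Omega$, because $2\varrho\le a\le R$. Since $f(t,0)=0$, we have $|u[c]|\le\varrho(\nu+\Gamma)=a/2$.

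The identity $|\dot{\mathbf n}|^2=-\mathbf n\cdot\ddot{\mathbf n}$ gives $|(c,\dot c)|\le\varrho\sqrt{1+\nu}\le a/2$. Comparing a feasible trajectory with the zero curve, backward in time, gives $|x_0|\le e^\Gamma a$ by Lemma 1. Assumption 2 follows, as does $|c|\le Da$. Assumption 3 holds because $a\le a_{\max}$.

For part 2, a local minimizer $\xi$ must solve problem (11) formed at $\xi$. Otherwise, convexity and Eq. (10) would make $P$ smaller at all other points of the segment from $\xi$ to a solution. Put $a=\max\{a^*,P(\xi)/2\}$. By Lemma 1, the constant sequence $\xi_k=\xi$ is a valid run of stage 1, so Eq. (25) gives $P(\xi)\le a(1+h)$. Since $h<1$, this forces $a=a^*$.

For part 3, the same $\Gamma$, $\nu$, and $C$ are valid for all $t_f\le t_{\max}$, while $a$ and $\varepsilon$ decrease with $t_f$. Accept a trial time if $k$ steps give $a_k\le At_f^2(1+2^{-k}+h)$. By part 1 and Proposition 1, $t_{\max}$ is accepted, and every rejected time is infeasible under the limit $A$. A docked chaser can wait without thrust, so a rejected time is at most $t^*$. Bisection keeps an accepted upper endpoint and a lower endpoint not exceeding $t^*$. After $j$ steps they differ by $2^{-j}t_{\max}$. ∎

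Gravity harmonics or third-body terms acting on both vehicles change only $\Gamma$ and $\kappa$. A waypoint with prescribed position and velocity divides the flight into legs, and Propositions 1 and 2 apply to each leg that meets their assumptions.

## VII. Sharpness of the Error Terms

The residual terms in Eqs. (25) and (27) reflect real behavior of the method. The examples below use polynomial fields, and no corresponding lower bound is claimed for Eq. (29).

*Proposition 4:* There are families of problems satisfying Assumptions 1–3, with fixed $\Gamma,\beta,b$ and with $\varepsilon\to0$, and a constant $C'$, for which:

1) Stage 1 has a fixed point with $P\ge a^*(1+e^{-C'/\varepsilon})$.

2) Stage 2 with $\gamma=0$ has a fixed point with $J\ge(1+\varepsilon/C')J_a$.

*Proof:* Let $\chi\in(0,1/10]$ be small. For part 1, work on $[-\pi/2,3\pi/2]$; normalizing time changes the constants by fixed factors. Consider

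$$\ddot y+y=u_1,\qquad\ddot z+z=u_2+\chi y^2/2$$

Let $K(t)=\Omega$ be the disk of radius 10, and take $x_0=0$ and $c=0$. Let $\bar\xi$ be the response to $u=(0,\operatorname{sgn}\sin t)$, and let $x_f$ be its final state.

Linearization at $\bar\xi$ gives $U[\xi]=\ddot\xi+\xi$. The end conditions force the second component of $U$ to have integral 4 against $\sin t$. Since $|\sin t|$ also has integral 4, problem (11) has value 1 and the unique solution $\bar\xi$.

To construct a better trajectory, put $Q=4/\chi$. Let $\psi(t)=1/(2Q|t|)$ for $e^{-Q}/10<|t|<1/10$, and $\psi=0$ otherwise, so that $\psi$ has integral one. Set

$$u_1=e^{-Q}[\psi(t)+\psi(t-\pi)]$$

Then $0\le u_1\le1/8$. The response $y$ vanishes outside $[-0.1,\pi+0.1]$ and is symmetric about $\pi/2$. On $[0.1,\pi-0.1]$ it equals $e^{-Q}\sin t$ times a constant in $[0.99,1]$. Elsewhere $|y|\le e^{-Q}/5$. Integrating over the flight gives

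$$\int y^2\sin t\,dt\ge e^{-2Q},\qquad\int u_1^2|\sin t|\,dt\le e^{-2Q}/Q$$

Now take $u_2=(a_0-u_1^2)\operatorname{sgn}\sin t$, where

$$a_0=1-\frac14\Big[\frac\chi2\int y^2\sin t\,dt-\int u_1^2|\sin t|\,dt\Big]\le1-\frac\chi{16}e^{-8/\chi}$$

The forcing $u_2+\chi y^2/2$ has sine moment 4 and, by symmetry, cosine moment zero. The final state is therefore $x_f$, and the trajectory stays in the disk. Since $a_0\ge0.9$,

$$|u|^2=a_0^2-u_1^2(2a_0-1-u_1^2)\le a_0^2$$

Thus $a^*\le a_0$. Taking the level $a=1$ before normalization gives $\varepsilon=(2\pi)^4\chi$ and proves part 1.

For part 2, take $\ddot y=-1+\chi y^2/2+u$ on $[0,1]$, with zero end states, $K(t)=[-1,1]$, $c=0$, and $a=2$. At the reference $y=0$, the objective of problem (12) is at least $1+(\chi/2)\int y^2dt$. Hence $y=0$ is a fixed point, with $J=1$. The curve $y=t^2(1-t)^2/2$ has $0\le u\le2$ and $J=1-\chi/5040$. ∎

## VIII. Conclusions

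Under a smallness condition on the gravity nonlinearity, and for convex position constraints that admit station keeping, successive conic optimization determines the least thrust needed for a fixed-endpoint rendezvous up to an exponentially small relative error. It either returns an exact trajectory or proves that none exists for a marginally weaker engine. The same analysis gives global bounds for minimum time, energy, and fuel. For docking in a cone, the method starts from the target's own orbit, and its constants are independent of the initial state and of the contacts with the corridor.

The constant $C$ is very conservative, and Assumption 3 is not claimed to hold for the numerical cases of [2]. Practical constants, discretization error, and the convergence of the original frozen-coefficient iteration are not settled here.

## Appendix A: Proof of Lemma 2

Put $\zeta=\hat\xi-c$ and define the primer vector $p=(w_0+w)e\in L^2$. By Lemma 1,

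$$|(\zeta,\dot\zeta)|\le Da,\qquad|\xi_k-c|\le Da,\qquad|\hat\xi-\xi_k|\le2Da$$

The reserve term in $\hat S$ is at most $2D^2\varepsilon a<a$. Where $w>0$ we have $\hat S>a$, so $U[\hat\xi]\ne0$ and $|e|=1$. Together with Eq. (10), this gives

$$w\le|p|\le w+\omega,\qquad S[c]\le a/2+D^2\varepsilon a\le3a/4 \tag{A1}$$

The vector $g=\kappa(w_0+w)(\hat\xi-\xi_k)$ satisfies $|g|\le2D\varepsilon(|p|+\omega)\le|p|+\omega$.

**The constraint multiplier.** Define a distribution on $(0,1)$ by

$$\mu=\ddot p-F^Tp+g \tag{A2}$$

It acts on compactly supported $z\in H^2$ by $\langle\mu,z\rangle=\int(w_0+w)G[z]\,dt$. Let $\varphi\ge0$ be smooth with compact support in $(0,1)$, and let $v$ be a smooth vector function with $|v|\le1$. By convexity and Assumption 2, the curves $\hat\xi+\tau\varphi(\pm\beta av-\zeta)$ belong to $X$ for small $\tau>0$. Equation (15) gives

$$\beta a\,|\langle\mu,\varphi v\rangle|\le-\langle\mu,\varphi\zeta\rangle$$

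Thus $\mu$ is a vector Radon measure on $(0,1)$. Taking the supremum over $v$ gives the inequality of measures

$$-\zeta\cdot d\mu\ge\beta a\,|d\mu| \tag{A3}$$

By Eq. (A2), $p$ is locally Lipschitz and $\dot p$ has locally bounded variation. Take $\dot p$ right-continuous and write $Y=(p,\dot p)$.

**A monotone Wronskian.** For $W=p\cdot\dot\zeta-\dot p\cdot\zeta$, the product rule and Eq. (A2) give

$$dW=(w_0+w)\,G[\zeta]\,dt-\zeta\cdot d\mu$$

Equation (16) with $\xi=c$ gives $G[\zeta]\ge\hat S-S[c]$. By Eq. (A1), the first term of $dW$ is therefore at least $a(w/4-\omega)\,dt$. Hence $M(t)=-W(t)/a-\omega t$ satisfies

$$-dM\ge\frac w4\,dt+\beta\,|d\mu|,\qquad|M|\le D|Y|+\omega \tag{A4}$$

In particular, $M$ is nonincreasing. Choose $t_0$ so that $M>0$ on $(0,t_0)$ and $M\le0$ on $(t_0,1)$.

Fix $t\in(0,t_0)$ and put $M_0=M(t)$. By Eq. (A4),

$$\int_t^{t_0}w\,ds\le4M_0 \tag{A5}$$

If $M_0\le2D\omega$, this already proves Eq. (17). Otherwise, Eqs. (A4) and (A2) give, on $(0,t)$,

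$$|Y|\ge\frac M{2D}\ge\omega,\qquad|dY|\le(\Gamma+2)|Y|\,ds+|d\mu| \tag{A6}$$

**Decomposition by the size of $M$.** For $j\ge0$, put $M_j=2^jM_0$, and let $I_j$ be the interior of $\{s\in(0,t):M_j\le M(s)<2M_j\}$. These intervals, some possibly empty, cover $(0,t)$ apart from a countable set. On $I_j$ we have $|Y|\ge M_j/(2D)$, and Eq. (A4) gives $|\mu|(I_j)\le M_j/\beta$.

Cut $I_j$ at quantiles of $|\mu|$ and at equally spaced points. This gives at most $n_0=20D/\beta+10\Gamma+21$ open intervals $I$ with

$$\operatorname{meas}I\le\frac1{10(\Gamma+2)},\qquad|\mu|(I)\le\frac{M_j}{20D}$$

Large atoms of $|\mu|$ fall at the cut points.

Choose $s_0\in I$ and put $Y_0=Y(s_0)$. On any compact subinterval of $I$ containing $s_0$, the supremum $\Delta$ of $|Y-Y_0|$ obeys

$$\Delta\le\frac{|Y_0|+\Delta}{10}+\frac{|Y_0|}{10}$$

by Eq. (A6). Thus $|Y-Y_0|\le2|Y_0|/9$ throughout $I$.

One of the two components of $Y_0$ has norm at least $|Y_0|/\sqrt2$, and $1/\sqrt2-2/9>2/5$. Therefore either $|p|\ge M_j/(5D)$ throughout $I$, or some fixed unit vector $v$ satisfies $v\cdot\dot p\ge M_j/(5D)$ throughout $I$. In both cases, for every $r>0$,

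$$\operatorname{meas}\{s\in I:|p(s)|\le r\}\le10Dr/M_j$$

Summing over the pieces and over $j$ gives

$$\operatorname{meas}\{s\in(0,t):|p(s)|\le r\}\le20Dn_0r/M_0$$

By Eq. (A1), $w\le y$ implies $|p|\le y+\omega$. Taking $r=y+\omega$ and using Eq. (A5) proves Eq. (17), since $C_1=80Dn_0$. The same argument on $(t,1)$, with $-M$ in place of $M$, proves Eq. (18). ∎

## Appendix B: Proof of Lemma 3

We use Muckenhoupt's weighted Hardy inequality [16]. For measurable functions $w\ge0$, $v>0$, and $d\ge0$ on $(0,t_0)$,

$$\int_0^{t_0}w(t)\Big(\int_0^td\,ds\Big)^2dt\le4B\int_0^{t_0}v\,d^2dt,\qquad B=\sup_{0<t<t_0}\int_t^{t_0}w\,ds\int_0^t\frac{ds}v \tag{B1}$$

The curves $\eta$ and $\xi_k$ have the same end states, so Lemma 1 gives

$$|\delta(t)|\le e^\Gamma\min\Big\{\int_0^td\,ds,\ \int_t^1d\,ds\Big\} \tag{B2}$$

Hence $\int\omega|\delta|^2dt\le e^{2\Gamma}\int\omega d^2dt$. This proves the lemma if $w=0$.

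Otherwise, put $m=\|w\|_1$, $y_0=\omega/L+e^{-L}m$, and $v=w+y_0$, and take $t_0$ from Lemma 2. By Fubini's theorem,

$$\int_0^t\frac{ds}v=\int_0^\infty\frac{\operatorname{meas}\{s\in(0,t):w(s)\le y\}}{(y+y_0)^2}\,dy$$

Multiply by $\int_t^{t_0}w\,ds$. For $y\le m$ use Eq. (17), and for $y>m$ bound its left side by $m$. Then

$$B\le C_1\int_0^m\frac{y+\omega}{(y+y_0)^2}\,dy+1\le C_1\Big[\ln\Big(1+\frac m{y_0}\Big)+\frac\omega{y_0}\Big]+1\le4C_1L$$

where the last step uses $m/y_0\le e^L$, $\omega/y_0\le L$, and $L\ge1$.

Apply Eq. (B1) with the first bound in Eq. (B2). On $(t_0,1)$, reverse time and use Eq. (18) with the second bound. Adding the two results gives

$$\int w|\delta|^2dt\le16e^{2\Gamma}C_1\int\big(Lw+\omega+Le^{-L}m\big)d^2dt$$

Adding the estimate for $\int\omega|\delta|^2dt$ proves Eq. (19), since $C/16=17e^{2\Gamma}C_1$. ∎
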